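# SHARP LIMITS OF CUTTING PLANES WITH SMALL COEFFICIENTS IN THE SIMULTANEOUS CONVEXIFICATION OF NETWORK INTERDICTION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the gap between the linearization of a network interdiction problem and the simultaneous convex hull of its bilinear terms can be closed by cuts with small integer coefficients. Rewards and variable bounds are assumed to be integer. With one term, the path and cycle inequalities of Davarnia, Richard, and Tawarmalani close the whole gap. We show that, with two terms, the worst-case fraction is exactly $1/4$. Explicit inequalities always close a quarter of the gap using coefficients of size at most $4M$ on the product variables, where $M$ bounds the two dual variables being multiplied. Conversely, for each $\epsilon>0$, there are arbitrarily large sparse networks with $M=O(1/\epsilon)$ on which all integer inequalities with product coefficients up to $\delta(\epsilon)$ times the number of nodes together close at most $1/4+\epsilon$. For $m\ge2$ terms with continuous interdiction variables, the corresponding fraction is exactly $1/(m+1)$ over a simplex and at most $1/(2m)$ over a box.

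**Key words.** bilinear functions, convex hulls, cutting planes, network interdiction, worst-case analysis, random lifts

**AMS subject classifications.** 90C26, 90C35, 90C57

## 1. Introduction.

In a network interdiction problem (NIP), a leader removes arcs from a network in order to reduce the reward that a follower can collect by routing flow through it. Dualizing the follower's problem gives a single-level model. In this model, each interdictable arc contributes a bilinear term $z=\gamma y$, the product of a dual variable and an interdiction variable. These terms are usually relaxed one at a time with the inequalities of McCormick [10]. Convexifying several terms together with the network constraints gives a stronger bound. Disjunctive programming [3] describes the resulting hull, but it needs a copy of the network for each interdiction pattern. This motivates the search for cuts in the original variables.

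Davarnia, Richard, and Tawarmalani [5] obtain such cuts through an aggregation procedure called extended cancel-and-relax. For one bilinear term, they prove that aggregation weights 0 and 1 suffice and that the hull is described by path and cycle inequalities. For several terms, they derive multipath and multicycle inequalities. On random transportation instances, these close about 94% of the gap between the linearization and the two-term hulls [5, Table 4]. The authors also conjecture that inequalities built from few constraints are important in computation. One may therefore hope that a richer family of the same kind describes the two-term hull, or at least always comes close to it.

In this paper, we show that no such family exists, and we find the best guarantee that remains possible. We say that an inequality has *height* at most $K$ if its coefficients on the dual and product variables are integer, and those on the product variables are at most $K$ in absolute value. The path, cycle, multipath, and multicycle inequalities all have height 1. Consider a network $G(V,E)$ with integer rewards and bounds, two interdictable arcs, and a budget of one arc. Let $M$ bound the dual variables of these two arcs. The inequalities of height at most $K$ then close

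- at most $2K/M$ of the gap on a certain network with four nodes;
- at least $1/4$ of the gap on every network, once $K\ge4M$;
- at most $1/4+\epsilon$ of the gap on certain sparse networks with $M=O(1/\epsilon)$, as long as $K\le\delta(\epsilon)|V|$;
- at least $1-O(M(|V|+|E|)/K)$ of the gap on every network.

To guarantee any fixed fraction above one quarter, coefficients must therefore grow linearly with the network. For fixed $M$, linear growth in $|V|+|E|$ is also enough. For $m\geq 2$ continuous interdiction variables in a simplex, which is the domain of the general theory in [5], we obtain the sharp constant $1/(m+1)$.

Related questions have been studied from several directions. Khademnia and Davarnia [8] extend [5] to primal network polytopes. They describe the hull for one $y$ variable and give a class of facets for several, noting that total unimodularity is lost in the latter case. Luedtke, Namazifar, and Linderoth [9] and Boland et al. [4] compare McCormick relaxations with convex hulls over boxes. Dey, Molinaro, and Wang [7] measure how well sparse inequalities approximate general polytopes. The result closest to ours in spirit is due to Debgupta, Skutella, and Warode [6, Appendix F]. They show that length-function tests for directed two-commodity flows keep a worst-case gap of two when lengths are integers bounded by any fixed constant. Our results concern bilinear hulls, and they follow the coefficients up to the order of magnitude at which the obstruction disappears.

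We borrow two ideas. Arora et al. [2] use locally sparse random graphs to defeat a whole class of inequalities at once, and we obtain such graphs as random lifts in the sense of Amit and Linial [1]. The new ingredients are a ring of arcs that detects interdiction patterns, a grid that charges every pattern for slack on the same arcs, and a family of cuts that matches the resulting bound.

Section 2 introduces the relaxations and states the main theorem. Sections 3 and 4 prove its positive and negative parts, respectively. Section 5 treats smaller and larger heights, and section 6 gives concluding remarks.

*Notation.* We write $[m]=\{1,\dots,m\}$ and $\Delta_m=\{y\in\mathbb R^m_+\mid \sum_i y_i\le1\}$. The $j$th unit vector is $\mathbf e^j$, and $\mathbb Z_Q=\{0,\dots,Q-1\}$ is taken modulo $Q$. For numbers or functions $s_t$ and an index set $A$, we let $s(A)=\sum_{t\in A}s_t$.

## 2. Relaxations and inequalities of bounded height.

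Consider a directed network $G(V,E)$ with rewards $r$, capacities $u\ge0$, supplies $f$, and interdictable arcs $e_1,\dots,e_m$. The dual variables $x=(\theta;\gamma)$ of the follower range over

$$
\Xi=\left\{x\ \middle|\ \theta_v-\theta_{v'}+\gamma_e\ge r_e\ \ \forall e=(v,v')\in E,\quad 0\le\gamma\le\gamma^{\max},\quad \theta^{\min}\le\theta\le\theta^{\max}\right\}.
$$

Throughout, we assume that $\Xi\neq\emptyset$ and that $r$ and all bounds are integer. We abbreviate $\gamma_{e_i}$ as $\gamma_i$, denote its upper bound by $M_i$, and set $M=\max_iM_i\ge1$.

Let $W$ be either $[0,1]^m$ or $\Delta_m$, and let $\Omega$ be its vertex set. We study the set

$$
\mathcal D=\{(x;y;z)\in\Xi\times W\times\mathbb R^m\mid z_i=\gamma_iy_i\ \ \forall i\in[m]\}
$$

and the objective

$$
\Phi=f^\top\theta+u^\top\gamma-\sum_{i\in[m]}u_{e_i}z_i .
$$

The leader is also restricted to a polyhedron $\mathcal Y$ that meets $W$. For $W=[0,1]^m$, this is model (4.1) of [5], with continuous $y$ and with the interdiction variables of the other arcs fixed at zero. As in [5], the constraints of $\mathcal Y$ are imposed after convexification.

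For $\omega\in\Omega$, define $p(x,\omega)=(x;\omega;(\gamma_i\omega_i)_{i\in[m]})$ and $\mathcal D(\omega)=\{p(x,\omega)\mid x\in\Xi\}$. Since $z$ is linear in $y$ for fixed $x$, $\operatorname{conv}(\mathcal D)$ is the convex hull of the sets $\mathcal D(\omega)$. In particular, it is the same for binary and continuous $y$.

Write the constraints of $\Xi$ as $s_t(x)\ge0$ for $t\in T$. The linearization $\mathcal L$ is defined by these constraints, by $y\in W$, and by

$$
s_{i0}:=\gamma_i-z_i\ge0,\qquad s_{i1}:=M_iy_i-z_i\ge0\qquad\forall i\in[m].
$$

**DEFINITION 2.1.** *Let $K\ge1$. A valid inequality for $\operatorname{conv}(\mathcal D)$ has height at most $K$ if its coefficients on $x$ and $z$ are integer and those on $z$ lie in $[-K,K]$.*

The coefficients on $x$ may be arbitrarily large. Those on $y$, and the constant term, may be any real numbers.

Let $w_{\mathcal L}$ and $w_{\mathcal D}$ be the minima of $\Phi$ over $\mathcal L$ and $\operatorname{conv}(\mathcal D)$, subject to $y\in\mathcal Y$. Let $w_K$ be the corresponding minimum over the points that satisfy *all* valid inequalities of height at most $K$. These include the inequalities defining $\mathcal L$, so $w_{\mathcal L}\le w_K\le w_{\mathcal D}$. When $w_{\mathcal D}>w_{\mathcal L}$, the fraction of the gap closed is

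$$
\Gamma_K=\frac{w_K-w_{\mathcal L}}{w_{\mathcal D}-w_{\mathcal L}} .
$$

For $W=[0,1]^2$, this is the measure used in [5, Table 4]. For $m=1$, Theorem 4.8 of [5] gives $\Gamma_1=1$.

We set $Q=2m$ when $W=[0,1]^m$ and $Q=m+1$ when $W=\Delta_m$. Thus $Q=|\Omega|$ for the square and for every simplex. Our main result is as follows.

**THEOREM 2.2.** *Let $m\ge2$.*

(i) *Suppose that $W=[0,1]^2$ and $K\ge4M$, or that $W=\Delta_m$ and $K\ge1$. Then every instance with $w_{\mathcal D}>w_{\mathcal L}$ satisfies $\Gamma_K\ge1/Q$.*

(ii) *Let $W$ be $[0,1]^m$ or $\Delta_m$, and let $\epsilon\in(0,1)$. There are $\delta>0$ and $M$, depending only on $W$ and $\epsilon$, and instances with arbitrarily large $|V|$, such that $w_{\mathcal D}>w_{\mathcal L}$ and*

$$
\Gamma_K\le\frac1Q+\epsilon\qquad\text{whenever }1\le K\le\delta|V| .
$$

*These instances have $|E|\le(Q+1)|V|$, $|r_e|\le M$, and $M_i=M$, where $M=O(1/\epsilon)$ for fixed $m$. The set $\mathcal Y$ is defined by one constraint $\sum_iy_i\le B$, with $B=m/2$ for the box and $B=m/(m+1)$ for the simplex.*

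The constraint matrix of $\Xi$ is totally unimodular (TU). We use two standard properties of a TU matrix $A$; see [12, Chapter 19] and [11].

- **(P1)** If an integer objective has a minimum over $\{x\mid Ax\ge b\}$, then the dual problem has an integer optimal solution.
- **(P2)** Every $c$ with $c^\top A=0$ is a positive combination of vectors $\chi$ with entries in $\{0,\pm1\}$ and $\chi^\top A=0$. These can be chosen with minimal support and such that $\chi_tc_t>0$ whenever $\chi_t\ne0$.

Our upper bounds on $\Gamma_K$ rely on the following observation.

**LEMMA 2.3.** *Let $\Psi$ differ from $\Phi$ by a constant. Assume that, for $y\in\mathcal Y$, we have $\Psi\ge0$ on $\mathcal L$ and $\Psi\ge U$ on $\operatorname{conv}(\mathcal D)$. Assume also that some point with $y\in\mathcal Y$ and $\Psi=U'<U$ satisfies all valid inequalities of height at most $K$. Then $w_{\mathcal D}>w_{\mathcal L}$ and $\Gamma_K\le U'/U$.*

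*Proof.* Measuring all bounds with $\Psi$, we have $0\le w_{\mathcal L}\le w_K\le U'<U\le w_{\mathcal D}$. Hence $\Gamma_K\le(U'-w_{\mathcal L})/(U-w_{\mathcal L})\le U'/U$. □

The next example is a building block for sections 4 and 5. We call an arc *rigid* if $\gamma^{\max}_e=0$. This models an arc whose capacity is too large to be binding.

*Example 1 (the ring).* Let $m\ge2$, let $R$ be a positive integer, and let $M=QR$. Set $b=m$ for the box and $b=1$ for the simplex. The ring has nodes $a_j$ and rigid arcs $(a_j,a_{j+1})$ of reward $-R$, for $j\in\mathbb Z_Q$. Its interdictable arcs are $e_i=(a_{i+b},a_i)$ for $i\in[m]$, with reward $bR$ and $M_i=M$. The slacks of the rigid arcs satisfy

$$
d_j:=\theta_{a_j}-\theta_{a_{j+1}}+R\ge0,\qquad\sum_{j\in\mathbb Z_Q}d_j=M .
$$

Define $\omega^j\in\{0,1\}^m$ by letting $\omega^j_i=1$ if and only if $j\in\{i,\dots,i+b-1\}$. These are $Q$ distinct vertices of $W$. The constraint of arc $e_i$ reads $\gamma_i\ge\beta_i$, where $\beta_i:=\sum_jd_j\omega^j_i\in[0,M]$. The function

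$$
\Pi=\sum_{i\in[m]}\big((\gamma_i-\beta_i)+s_{i0}+s_{i1}\big)=\sum_{i\in[m]}\big(2\gamma_i-2z_i-\beta_i+My_i\big)
$$

is therefore nonnegative on $\mathcal L$. On $\mathcal D(\omega)$, its $i$th term equals $2\gamma_i-\beta_i\ge\beta_i$ if $\omega_i=0$, and it equals $M-\beta_i$ if $\omega_i=1$. It follows that

$$
\Pi\ \ge\ \sum_{j}d_j\|\omega^j-\omega\|_1\ \ge\sum_{j:\,\omega^j\ne\omega}d_j\qquad\text{on }\mathcal D(\omega).\tag{2.1}
$$

Thus, when $y=\omega^k$, a penalty on $\Pi$ drives all the slack of the ring onto its $k$th arc.

## 3. Cover inequalities.

In this section, $W$ is the square or a simplex. We describe a family of cuts and then show that it achieves the guarantee of Theorem 2.2(i).

For $\omega\in\Omega$, let $T_\omega=T\cup\{(i,\omega_i)\mid i\in[m]\}$. At $p(x,\omega)$, the function $s_{i,1-\omega_i}$ vanishes, while $s_{i,\omega_i}$ equals $\gamma_i$ or $M_i-\gamma_i$. Viewed in this way as functions of $x$, the $s_t$ with $t\in T_\omega$ have a TU coefficient matrix and integer constant terms.

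**DEFINITION 3.1.** *An $\omega$-cover is a pair $(A,\rho)$, with $A\subseteq T_\omega$ and $\rho\in\{1,\dots,mM\}$, such that $s(A)\ge\rho$ on $\mathcal D(\omega)$.*

For $W=\Delta_m$, let $\pi_\omega(y)$ be the barycentric coordinate of $y$ at $\omega$. To each $\omega$-cover we associate the inequality

$$
s(A)\ge\rho\,\pi_\omega(y).\tag{3.1}
$$

For $W=[0,1]^2$, let $y_i^\omega$ stand for $y_i$ if $\omega_i=1$ and for $1-y_i$ otherwise. To each $\omega$-cover we associate

$$
s(A)\ge\rho\,(y_1^\omega+y_2^\omega-1).\tag{3.2}
$$

In addition, given an $\omega$-cover $(A,\rho)$ and an $\omega'$-cover $(A',\rho')$ with $\omega\ne\omega'$ and $\omega_i=\omega_i'$, we write

$$
\rho's(A)+\rho\,s(A')\ge\rho\rho'\,y_i^\omega.\tag{3.3}
$$

All functions $s_t$ are nonnegative on $\mathcal D$. Hence these *cover inequalities* hold on each $\mathcal D(\omega'')$, $\omega''\in\Omega$, and are valid. Inequalities (3.1) and (3.2) have height at most 1. Inequality (3.3) has height at most $\rho+\rho'\le4M$.

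Now fix an instance. Linear programming duality for $w_{\mathcal L}$ gives an identity

$$
\Phi-w_{\mathcal L}=C+\nu(y),\qquad C=\sum_tc_ts_t,\tag{3.4}
$$

where $t$ ranges over $T\cup([m]\times\{0,1\})$, $c\ge0$, and $\nu$ is affine and nonnegative on $W\cap\mathcal Y$. Let $C_\omega\ge0$ be the minimum of $C$ over $\mathcal D(\omega)$. For a probability vector $\pi$ on $\Omega$, write $y(\pi)=\sum_\omega\pi_\omega\omega$. Then

$$
w_{\mathcal D}-w_{\mathcal L}=\min\Big\{\sum_{\omega}\pi_\omega C_\omega+\nu(y(\pi))\ \Big|\ y(\pi)\in\mathcal Y\Big\}.\tag{3.5}
$$

We first show that each value $C_\omega$ is certified by a packing of covers.

**PROPOSITION 3.2.** *For each $\omega\in\Omega$, there are $\omega$-covers $(A_j,\rho_j)$ and weights $\mu_j>0$ such that $\sum_j\mu_j\rho_j\ge C_\omega$ and $\sum_{j:\,t\in A_j}\mu_j\le c_t$ for all $t\in T_\omega$.*

*Proof.* View $s_t$, $t\in T_\omega$, as functions of $x$. By duality, there is $c'\ge0$ such that $\sum_{t\in T_\omega}(c_t-c'_t)s_t$ is identically equal to $C_\omega$. Using (P2), write $c-c'=\sum_j\mu_j\chi^j$ on $T_\omega$. Each function $\sum_t\chi_t^js_t$ is an integer constant $\rho_j$, and $\sum_j\mu_j\rho_j=C_\omega$.

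Set $A_j=\{t\mid\chi^j_t=1\}$. Then $s(A_j)\ge\rho_j$ on $\mathcal D(\omega)$. The sign condition in (P2) gives

$$
\sum_{j:\,t\in A_j}\mu_j=\max\{c_t-c'_t,0\}\le c_t .
$$

In particular, $c_t>0$ for all $t\in A_j$.

Let $x^*$ be the $x$-component of a point attaining $w_{\mathcal L}$. By (3.4), $s_t(x^*)=0$ for all $t\in A_j\cap T$. Evaluating $s(A_j)$ at $p(x^*,\omega)$ therefore shows that $\rho_j\le mM$. Discarding the indices with $\rho_j\le0$ completes the proof. □

**PROPOSITION 3.3.** *Let $p=(x;y;z)\in\mathcal L$ satisfy all cover inequalities. Then there is a probability vector $\pi$ with $y(\pi)=y$ such that $s(A)\ge\rho\pi_\omega$ holds at $p$ for every $\omega$ and every $\omega$-cover $(A,\rho)$.*

*Proof.* For the simplex, this is (3.1). For the square, let $b_\omega\in[0,\infty]$ be the smallest value of $s(A)/\rho$ at $p$ over all $\omega$-covers, with $b_\omega=\infty$ if there are none. The real solutions $\pi$ of $\sum_\omega\pi_\omega=1$ and $y(\pi)=y$ form a line, on which no coordinate $\pi_\omega$ is constant. Each condition $0\le\pi_\omega\le b_\omega$ thus defines a nonempty closed interval of this line.

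If $\omega\neq\omega'$ agree in coordinate $i$, then $\pi_\omega+\pi_{\omega'}=y_i^\omega$ along the line. This number lies in $[0,b_\omega+b_{\omega'}]$ by (3.3), so the two intervals meet. If $\omega$ and $\omega'$ are opposite, then $\pi_\omega-\pi_{\omega'}=y_1^\omega+y_2^\omega-1$. This number lies in $[-b_{\omega'},b_\omega]$ by (3.2), so the intervals again meet. Finitely many pairwise intersecting intervals have a common point, and this point is the required $\pi$. □

*Proof of Theorem 2.2(i).* Let $p$ have $y\in\mathcal Y$ and satisfy all valid inequalities of height at most $K$. Choose $\pi$ as in Proposition 3.3. For each $\omega$, Proposition 3.2 yields, at $p$,

$$
\pi_\omega C_\omega\le\sum_j\mu_j\rho_j\pi_\omega\le\sum_j\mu_js(A_j)\le C .
$$

Summing over the $Q$ vertices and using (3.5) and (3.4), we obtain

$$
w_{\mathcal D}-w_{\mathcal L}\le Q\,C(p)+\nu(y)\le Q\,(\Phi(p)-w_{\mathcal L}).\qquad\square
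$$

*Remark 1.* The proof uses only covers that come from vectors $\chi$ of minimal support. The arc constraints in such a support, if any, form a path or a cycle of $G$. The guarantee is thus achieved by inequalities that each combine at most two paths or cycles.

## 4. Worst-case networks.

In this section, we prove Theorem 2.2(ii). We attach a transportation network to the ring. Each pattern $\omega^k$ forces an average slack of about $Q-2$ on one common set of arcs, and it does so through its own family of paths. The convex hull charges for this slack under every pattern. We will show that inequalities of small height allow a single share of slack to serve all $Q$ patterns.

### 4.1. Construction.

Fix integers $n\ge2$ and $N\ge1$, and set

$$
\sigma=Q-1,\qquad R=\sigma n,\qquad M=QR,\qquad F=N(n+1)^{Q-1},\qquad P=(n+1)F .
$$

Start from the ring of Example 1. For each *position* $q\in\{0,\dots,n\}^{\mathbb Z_Q}$, add a group of $N$ *sources* and a group of $N$ *sinks*. This gives $P$ sources and $P$ sinks in total. All arcs added below are rigid.

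The *inner* arcs are directed from sources to sinks:

1. For each $q$, a perfect matching joins the sources at $q$ to the sinks at $q$. These arcs have type $*$ and reward 1.
2. For each $q$ and each $j\in\mathbb Z_Q$ with $q_j<n$, a perfect matching joins the sources at $q$ to the sinks at $q+\mathbf e^j$. These arcs have type $j$ and reward 0.

The *outer* arcs of type $j$ connect the grid to the ring:

3. Each source $h$ with $q_j=n$ has an arc $(h,a_j)$ of reward $R$.
4. Each sink $\ell$ with $q_j=0$ has an arc $(a_{j+1},\ell)$ of reward $-\sigma R$.

Every source and every sink is incident to exactly one arc of each type. Hence $|V|=2P+Q$, $|E|\le(Q+1)|V|$, and $|r_e|\le M$. The matchings are chosen according to the next lemma, whose proof is a standard first-moment argument given in the appendix.

**LEMMA 4.1.** *For each $\zeta\in(0,1/2]$, there is $\delta_0=\delta_0(Q,n,\zeta)>0$ with the following property. For every $N$, the matchings can be chosen so that each set $A$ of at most $\delta_0N$ inner arcs is incident to at least $(1-\zeta)|A|$ nodes.*

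We apply the lemma with $\zeta=\eta/(\eta+\sigma)$, where $\eta=1/n$.

Let $B=mb/Q$, which is the budget stated in Theorem 2.2(ii), and let $\mathcal Y=\{y\mid\sum_iy_i\le B\}$. Denote the total slack of the arcs of type $*$ by

$$
S=\sum_{\text{sources }h}\theta_h-\sum_{\text{sinks }\ell}\theta_\ell-P,
$$

and define

$$
\Psi=S+F\,\Pi+FM\Big(B-\sum_{i\in[m]}y_i\Big).\tag{4.1}
$$

The terms in $y$ cancel in (4.1). Up to a constant, $\Psi$ is therefore the objective $\Phi$ for the following data. Sources have supply 1 and sinks have supply $-1$. Each arc $e_i$ has capacity $2F$, and it contributes $F$ to the supply of its tail and $-F$ to the supply of its head. We bound the potentials by $|\theta_v|\le\Theta$ for any integer $\Theta\ge M$.

**PROPOSITION 4.2.** *For $y\in\mathcal Y$, we have $\Psi\ge0$ on $\mathcal L$ and $\Psi\ge FR-P=F((Q-2)n-1)$ on $\operatorname{conv}(\mathcal D)$.*

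*Proof.* For $y\in\mathcal Y$, all three terms of (4.1) are nonnegative on $\mathcal L$. It remains to show that $S+F\Pi\ge FR-P$ on each $\mathcal D(\omega)$. If $\omega$ is none of the $\omega^k$, then (2.1) gives $\Pi\ge M\ge R$, which suffices.

Suppose that $\omega=\omega^k$. There are $F$ outer arcs of type $k$ entering $a_k$, and $F$ leaving $a_{k+1}$. Adding the constraints of all arcs of type $k$ gives

$$
S+P-F(d_k-R)\ge FR-F\sigma R .
$$

Equivalently, $S\ge FR-P-F(M-d_k)$. By (2.1), $\Pi\ge M-d_k$, and the result follows. □

*Remark 2.* The variable bounds can be chosen so that this model is an exact reformulation of an NIP. Fix $y\in W$ and leave the rigid arcs uncapacitated. The dual of the follower's problem is feasible: take $\theta=R$ at the sources, $\theta=0$ elsewhere, and $\gamma_i=\beta_i$. It is also bounded, because the inequalities $S\ge0$ and (2.1) use neither the bounds on $\theta$ nor the upper bounds on the $\gamma_i$. The follower thus has a basic optimal flow, and these flows are bounded uniformly in $y$. Give the rigid arcs capacities above this bound. The dual feasible set does not depend on $y$, so a finite set of dual solutions contains an optimum for every $y$. In each of them we may take $\gamma_i=\beta_i\le M$. It then suffices to choose $\Theta$ larger than all their potentials in absolute value.

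### 4.2. A fractional point.

Assign to each source or sink $v$ a probability vector $\alpha(v)$ on $\mathbb Z_Q$. For $k\in\mathbb Z_Q$, define $x^k$ by $\gamma^k_i=M\omega_i^k$, by $\gamma^k_e=0$ on rigid arcs, and by

$$
\theta^k_{a_j}=-R\,\big((k-j)\bmod Q\big),\qquad
\theta^k_h=\sigma\big(q_k+\alpha_k(h)\big)+\eta,\qquad
\theta^k_\ell=\sigma\big(q_k-\alpha_k(\ell)\big),
$$

where $h$ is a source and $\ell$ is a sink at position $q$. Let

$$
\bar p=(\bar x;\bar y;\bar z)=\frac1Q\sum_{k\in\mathbb Z_Q}p(x^k,\omega^k).
$$

Since each $\alpha(v)$ sums to one, *the point $\bar p$ does not depend on $\alpha$*. We will exploit this by choosing $\alpha$ separately for each inequality.

**PROPOSITION 4.3.** *For every $\alpha$, each $x^k$ satisfies all constraints of $\Xi$, except possibly those of inner arcs. Further, $\bar x\in\Xi$, every inner arc has slack at least $1/Q$ at $\bar x$, $\bar y\in\mathcal Y$, and*

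$$
\Psi(\bar p)=P\Big(\frac{Q-2}{Q}+\eta\Big).
$$

*Proof.* At $x^k$, we have $d=M\mathbf e^k$ and $\gamma_i=\beta_i$, and all potentials lie in $[-M,M]$. The ring constraints and the bounds therefore hold. Note also that $\theta^k_h\ge\sigma q_k\ge0$ and $\theta^k_\ell\le\sigma q_k\le R$.

Consider an outer arc $(h,a_j)$. If $j=k$, then $\theta^k_h\ge R$ and $\theta^k_{a_j}=0$. If $j\neq k$, then $\theta^k_h\ge0$ and $\theta^k_{a_j}\le-R$. Next consider an outer arc $(a_{j+1},\ell)$. If $j=k$, then $\theta^k_{a_{j+1}}=-\sigma R$ and $\theta^k_\ell\le0$. If $j\ne k$, then $\theta^k_{a_{j+1}}\ge-(\sigma-1)R$ and $\theta^k_\ell\le R$. The constraint of the arc holds in all four cases.

The slack of an inner arc $e=(h,\ell)$ at $x^k$ is

$$
s_e(x^k)=\sigma\big(\alpha_k(h)+\alpha_k(\ell)\big)+\eta-
\begin{cases}
1&\text{if }e\text{ has type }*,\\
\sigma&\text{if }e\text{ has type }k,\\
0&\text{otherwise.}
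\end{cases}\tag{4.2}
$$

Its average over $k$ is $(Q-2)/Q+\eta$ for type $*$ and $\sigma/Q+\eta$ for the other types. Both are at least $1/Q$, since $Q\ge3$. Hence $\bar x\in\Xi$. Finally, $\Pi(\bar p)=0$ and $\sum_i\bar y_i=mb/Q=B$, so that $\Psi(\bar p)=S(\bar x)$ has the stated value. □

### 4.3. Inequalities satisfied by the fractional point.

Let $g\ge0$ be valid for $\operatorname{conv}(\mathcal D)$, where $g$ is affine. By duality, for each $k\in\mathbb Z_Q$ there are multipliers $\lambda^k\in\mathbb R_+^T$ such that

$$
g(p(x,\omega^k))\ge\sum_{t\in T}\lambda_t^ks_t(x)\qquad\text{for all }x\in\mathbb R^V\times\mathbb R^E.\tag{4.3}
$$

For an inner arc $e$, let $\Lambda_e=\sum_k\lambda_e^k$ be the total multiplier of its constraint. We say that $e$ is *used* if $\Lambda_e>0$. We first treat inequalities that use few arcs, whatever their coefficients.

**PROPOSITION 4.4.** *If $g$ has multipliers that use at most $\delta_0N$ inner arcs, then $g(\bar p)\ge0$.*

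*Proof.* Let $A$ be the set of used arcs, and consider the bipartite graph that joins each arc of $A$ to its two endpoints. By Lemma 4.1, applied to all subsets of $A$, and the max-flow min-cut theorem, this graph has a fractional matching that covers each arc of $A$ to the extent $1-\zeta$. A fractional matching in a bipartite graph is a convex combination of matchings. There is thus a set $A_0\subseteq A$ with $\Lambda(A_0)\ge(1-\zeta)\Lambda(A)$ whose arcs can be assigned to pairwise distinct endpoints.

We choose $\alpha$ in two steps.

1. A node assigned to an arc of type $j\in\mathbb Z_Q$ receives $\alpha=\mathbf e^j$. An unassigned node receives an arbitrary probability vector.
2. A node $v$ assigned to an arc of type $*$, whose other endpoint is $v'$, receives $\alpha_k(v)=(1-\alpha_k(v'))/\sigma$ for all $k$.

In the second step, $v'$ is not assigned to its unique arc of type $*$, so $\alpha(v')$ was fixed in the first step. Moreover, $\alpha(v)$ is a probability vector because $\sigma=Q-1$.

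By (4.2), this choice gives $s_e(x^k)\ge\eta$ for all $e\in A_0$ and all $k$. Every other inner arc satisfies $s_e(x^k)\ge-\sigma$. All remaining constraints hold at $x^k$ by Proposition 4.3. Applying (4.3) at $x^k$ and summing over $k$, we obtain

$$
Q\,g(\bar p)\ge\eta\Lambda(A_0)-\sigma\Lambda(A\setminus A_0)\ge\big(\eta(1-\zeta)-\sigma\zeta\big)\Lambda(A)=0 .\qquad\square
$$

An inequality of small height may use many arcs. We next show that it then collects too much slack to be violated.

**PROPOSITION 4.5.** *If $g\ge0$ has height at most $K$ and $K\le\delta_0N/(Q^2mM)$, then $g(\bar p)\ge0$.*

*Proof.* The function $x\mapsto g(p(x,\omega^k))$ has integer coefficients on $x$. By (P1), we may take the multipliers in (4.3) to be integer. In view of Proposition 4.4, we may assume that they use more than $\delta_0N$ inner arcs. Integrality then gives $\sum_e\Lambda_e>\delta_0N$.

Let $p'=\frac1Q\sum_kp(\bar x,\omega^k)$. Applying (4.3) at $\bar x$ and using Proposition 4.3, we find

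$$
g(p')\ge\frac1Q\sum_{e\text{ inner}}\Lambda_es_e(\bar x)\ge\frac{\delta_0N}{Q^2}.
$$

The points $p'$ and $\bar p$ have the same $x$- and $y$-components, and their $z$-components lie in $[0,M]^m$. Therefore $g(\bar p)\ge g(p')-mKM\ge0$. □

*Proof of Theorem 2.2(ii).* The ratio of the values in Propositions 4.3 and 4.2 is

$$
\frac{(n+1)\big((Q-2)/Q+1/n\big)}{(Q-2)n-1}=\frac1Q+O\Big(\frac1n\Big).
$$

Choose $n=O(1/\epsilon)$ so that this ratio is below $\min\{1,1/Q+\epsilon\}$. Then $M=Q(Q-1)n$ is as claimed. Set

$$
\delta=\frac{\delta_0}{3Q^2mM(n+1)^Q}.
$$

Since $|V|\le3N(n+1)^Q$, Proposition 4.5 applies to every $K\le\delta|V|$. Lemma 2.3 now gives the result for every $N$. □

*Remark 3.* Proposition 4.4 places no restriction on coefficients. The bound $1/Q+\epsilon$ therefore persists if we also add all inequalities whose multipliers (4.3) involve at most $\delta_0N$ arcs, with arbitrary real weights. Together with Remark 1, this gives a worst-case counterpart to the conjecture of [5] on aggregating few constraints.

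## 5. Smaller and larger heights.

In this section, $W=[0,1]^2$ and $\mathcal Y=\{y\mid y_1+y_2\le1\}$. We show that both ends of the range of heights in Theorem 2.2 have the right order. First, a height proportional to $M$ is needed to guarantee any constant fraction of the gap.

**PROPOSITION 5.1.** *For each positive multiple $M$ of 4, there is an instance with four nodes and $w_{\mathcal D}>w_{\mathcal L}$ such that $\Gamma_K\le2K/M$ whenever $1\le K<M/2$.*

*Proof.* Take the ring with $Q=4$ and $|\theta_v|\le M$. Here $\omega^0,\dots,\omega^3$ are $(0,0),(1,0),(1,1),(0,1)$. For $k\in\{0,2\}$, add an arc $(a_{k+1},a_k)$ with reward $R+1-M$ and dual variable $\xi_k\in[0,1]$. Its constraint reads $\xi_k\ge d_k+1-M$. Define

$$
\Psi=M(\xi_0+\xi_2)+d_1+d_3+M\Pi+M^2(1-y_1-y_2).
$$

Up to a constant, this function has the form $\Phi$, with capacity $M$ on the added arcs and $2M$ on $e_1$ and $e_2$. For $y\in\mathcal Y$, it is nonnegative on $\mathcal L$. On $\mathcal D(\omega^k)$, we have $\Pi\ge M-d_k$. The terms of $\Psi$ other than the last thus sum to at least $d_k+M(M-d_k)\ge M$ for odd $k$, and to at least $M\xi_k+M(M-d_k)\ge M$ for even $k$. Hence $\Psi\ge M$ on $\operatorname{conv}(\mathcal D)$ for $y\in\mathcal Y$.

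For $d\ge0$ with $\sum_jd_j=M$, let $x(d)$ be the point with ring slacks $d$, $\theta_{a_0}=0$, $\gamma_i=\beta_i$, and $\xi=0$. It is an affine function of $d$ with integer coefficients, and it belongs to $\Xi$ when $d_0,d_2\le M-1$. Set $p^k=p(x(M\mathbf e^k),\omega^k)$ and

$$
\bar p=\Big(\frac12-\frac KM\Big)(p^0+p^2)+\frac KM(p^1+p^3).
$$

This point has $y=(1/2,1/2)$ and $\Psi=2K$. By Lemma 2.3, it suffices to show that $g(\bar p)\ge0$ for every valid inequality $g\ge0$ of height at most $K$.

Let $g_{\rm even}=g(p^0)+g(p^2)$ and $g_{\rm odd}=g(p^1)+g(p^3)$. We make three observations.

- Since $p^1,p^3\in\mathcal D$, we have $g_{\rm odd}\ge0$.
- The sums $p^0+p^2$ and $p^1+p^3$ have the same $y$- and $z$-components, and their $x$-components differ by $M$ times an integer vector. Hence $g_{\rm odd}-g_{\rm even}$ is a multiple of $M$.
- The points $p(x((M-1)\mathbf e^0+\mathbf e^2),\omega^0)$ and $p(x(\mathbf e^0+(M-1)\mathbf e^2),\omega^2)$ belong to $\mathcal D$. Their sum differs from $p^0+p^2$ only by one unit in each $z_i$. Hence $g_{\rm even}\ge-2K$.

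If $g_{\rm even}\ge0$, then clearly $g(\bar p)\ge0$. Otherwise $g_{\rm odd}-g_{\rm even}\ge M$, and

$$
g(\bar p)=\frac12g_{\rm even}+\frac KM(g_{\rm odd}-g_{\rm even})\ge-K+K=0.\qquad\square
$$

In particular, the path, cycle, multipath, and multicycle inequalities of [5] together close at most $2/M$ of the gap on this instance.

Second, for fixed $M$, heights linear in the size of the network close almost all of the gap. The instances of Theorem 2.2(ii) are sparse and have fixed $M$. For two terms, the bound $\delta|V|$ in that theorem therefore cannot be replaced by a superlinear function of $|V|$.

**PROPOSITION 5.2.** *Let $\tau=2|V|+3|E|+2$. Every instance with $w_{\mathcal D}>w_{\mathcal L}$ satisfies $\Gamma_K\ge1-8M\tau/K$.*

*Proof.* We use the notation of section 3. Let $H=w_{\mathcal D}-w_{\mathcal L}$ and $\kappa=4H/K$. Define

$$
\tilde c_t=\Big\lfloor\frac{\min\{c_t,2H\}}{\kappa}\Big\rfloor\le\frac K2,\qquad\tilde C=\sum_t\tilde c_ts_t .
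$$

Then $\kappa\tilde C\le C$ on $\mathcal L$. Let $\tilde C_\omega$ be the minimum of $\tilde C$ over $\mathcal D(\omega)$.

Scale down the weights of Proposition 3.2 so that $\sum_j\mu_j\rho_j=\min\{C_\omega,2H\}$. Since $\rho_j\ge1$, the total weight of the covers containing $t$ is at most $\min\{c_t,2H\}\le\kappa\tilde c_t+\kappa$. For each of the $\tau$ indices $t\in T_\omega$ in turn, remove weight at most $\kappa$ from these covers, so that their total weight is at most $\kappa\tilde c_t$. Since $\rho_j\le2M$, the remaining packing shows that

$$
\kappa\tilde C_\omega\ge\min\{C_\omega,2H\}-2M\tau\kappa .
$$

Let $\varphi(y)=\min\{\sum_\omega\pi_\omega\tilde C_\omega\mid y(\pi)=y\}$. On $W$, this function is a maximum of affine functions $\phi$ that satisfy $\phi(\omega)\le\tilde C_\omega$ for all $\omega$. Each inequality $\tilde C\ge\phi(y)$ is valid and has height at most $K$. By (3.4), any point of $\mathcal L$ with $y\in\mathcal Y$ that satisfies these inequalities has

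$$
\Phi-w_{\mathcal L}\ge\kappa\varphi(y)+\nu(y)\ge\min_{y(\pi)\in\mathcal Y}\Big\{\sum_\omega\pi_\omega\min\{C_\omega,2H\}+\nu(y(\pi))\Big\}-2M\tau\kappa .
$$

The condition $y(\pi)\in\mathcal Y$ reads $\pi_{(1,1)}\le\pi_{(0,0)}$. The minimum is therefore attained at a vector $\pi$ whose nonzero entries equal 1 or $1/2$. If $C_\omega>2H$ for some $\omega$ in its support, the minimum is at least $H$, because all terms are nonnegative. Otherwise, it is at least $H$ by (3.5). We conclude that $w_K-w_{\mathcal L}\ge H-8M\tau H/K$. □

## 6. Conclusion.

In this paper, we determine how far the path and cycle description of [5] can be extended to two bilinear terms when rewards and bounds are integer. Inequalities formed from at most two paths or cycles always close one quarter of the gap to the two-term hull. No family of integer inequalities whose product coefficients grow sublinearly with the network guarantees more. For $m\ge2$ continuous interdiction variables in a simplex, the sharp fraction is $1/(m+1)$.

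These are worst-case statements about cuts in the original variables. They do not limit extended formulations, and they are consistent with the strong performance that [5] reports on random instances. Our constant $\delta$ is very small, and its correct dependence on $\epsilon$ is open. For the box with $m\ge3$, we prove only the upper bound $1/(2m)$, and we do not know whether it is attained.

## 7. Appendix.

*Proof of Lemma 4.1.* Choose all matchings independently and uniformly at random. Let $J=2(n+1)^Q$ be the number of groups, and fix an integer $a$ with $1\le a\le N$. We bound the probability that some $a$ inner arcs have all their endpoints in a set $X$ of at most $(1-\zeta)a$ nodes.

For $0<s\le JN$, a set of size $JN$ has at most $(3JN/s)^s$ subsets of size at most $s$. Since $\zeta\le1/2$, there are thus at most $(6JN/a)^{(1-\zeta)a}$ choices for $X$. An inner arc is determined by its tail and its type. Given $X$, there are therefore at most $2^{(Q+1)a}$ ways to specify $a$ inner arcs with tails in $X$.

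In one random matching, $j$ specified tails all have their heads in $X$ with probability at most $(|X|/N)^j\le(a/N)^j$. By independence, all $a$ heads lie in $X$ with probability at most $(a/N)^a$. The probability in question is consequently at most

$$
\Big(6J\,2^{Q+1}(a/N)^{\zeta}\Big)^a .
$$

Set $\delta_0=(18J\,2^{Q+1})^{-1/\zeta}$. For $a\le\delta_0N$, the above bound is at most $3^{-a}$. Since $\sum_{a\ge1}3^{-a}<1$, some choice of matchings has the required property. □
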